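\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\In}{\mathcal I}
\newcommand{\hS}{\widehat S}

\title{When Does the Inlier-Memorization Effect End?\\
Exact Exponents for Tanh Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoencoder trained on contaminated data reconstructs inliers better than outliers during a window of training steps. This is the \emph{inlier-memorization (IM) effect}. We determine when the window closes. Consider a single-hidden-layer tanh autoencoder with bounded initial encoder weights, trained by gradient descent on $n$ samples that consist of clustered inliers and finitely many isolated outliers. Up to factors $n^{o(1)}$, we prove that the inlier loss at step $\tau$ is $1/\tau$ and that an outlier of frequency $\rho$ has loss $\min\{\tau^{-\omega},\rho^{-2}\tau^{\omega-2}\}$. Here $\omega\in(0,1)$ is the plurisubharmonic measure of the clusters, seen from the outlier, in an explicit complex domain. The loss ratio therefore peaks at $1/\rho$, whatever the geometry, and the window closes at step $\rho^{-2/(1-\omega)}$, the square of the time of the peak. Afterwards the outlier is fitted better than the average inlier. The result holds with a fixed or a trained decoder, and at every width $H\ge n^{\gamma}$ for any $\gamma>0$. It shows that tighter clusters \emph{shorten} the window and that, among the initializations considered, only the largest possible encoder weight affects the exponent.
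\end{abstract}

\section{Introduction}
\label{sec:intro}

An unsupervised outlier detector has to learn what is normal from a sample that already contains anomalies. One successful approach is to train an unsupervised network for a limited time and to use the loss of each sample as its score. This relies on the \emph{inlier-memorization (IM) effect} \cite{odim}: for a while, inliers have smaller loss than outliers. The approach needs a stopping time, so it matters how long that period is.

Kim and Kim \cite{kk} formalized the period as a window $[T_1,T_2]$ for a bias-free, single-hidden-layer autoencoder on clustered data. They asked how its length (\emph{persistence}) and the size of the separation (\emph{strength}) depend on the cluster radius, the cluster sizes, the outlier rate and the initialization. Their $T_2$, however, is the last step at which a perturbation bound applies. Nothing is shown to happen to the network at that step. This leaves a basic question open: \emph{does the IM effect actually end, and if so, when?}

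A natural guess is that an outlier of frequency $\rho$ carries weight $\rho$ in the gradient, so that it is absorbed after about $1/\rho$ steps. We show that this guess is far off for the tanh activation with bounded initial weights, the combination used in the simulations of \cite{kk}. Up to subpolynomial factors,
\begin{equation}\label{eq:tent}
\frac{\text{loss of the outlier at step }\tau}{\text{loss of the inliers at step }\tau}
=\min\Bigl\{\tau^{1-\omega},\ \frac{1}{\rho^{2}\,\tau^{1-\omega}}\Bigr\},
\end{equation}
where $\omega\in(0,1)$ is a harmonic measure determined by the clusters, the outlier and the poles of the activation. On logarithmic axes, \eqref{eq:tent} is a symmetric tent. It rises to height $1/\rho$ at step $\rho^{-1/(1-\omega)}$ and returns to $1$ at step $\rho^{-2/(1-\omega)}$. In particular, a single outlier among $n$ samples remains detectable for more than $n^2$ steps, and is lost after polynomially many.

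Section~\ref{sec:review} discusses earlier work. Section~\ref{sec:main} gives the setting and the results, Section~\ref{sec:example} an explicit example and consequences for practice, and Section~\ref{sec:conclusion} the limitations. All proofs are in Appendix~\ref{sec:proofs}. The contributions are the following.

\begin{itemize}[leftmargin=1.5em]
\item[$\diamond$] We prove matching upper and lower exponents for the inlier and outlier losses along a single run of gradient descent. They give the peak strength of the IM effect and the time at which it reverses. The network may have far fewer parameters than there are samples.
\item[$\diamond$] We determine how the closing exponent depends on the data and the initialization. It increases with the cluster radius, decreases with the weight bound, and does not depend on the cluster proportions.
\end{itemize}

\section{Related Works}
\label{sec:review}

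The priority of inliers during training was used for outlier detection in \cite{wang}. ODIM \cite{odim} introduced the term IM effect, and ALTBI \cite{altbi}, GradStop \cite{gradstop} and IMBoost \cite{imboost} build on it. The collapse of residual scores at convergence is studied in \cite{collapse}. The closest work is \cite{kk}, which adapts the label-noise analysis of \cite{lso} and gives sufficient conditions for a window (see Remark~\ref{rem:kk}). We take the architecture, the cluster model and the notion of separation from that paper. We know of no published work that determines when the window closes.

In the tangent kernel regime \cite{jacot}, the influence of the data density on local learning speed is analyzed in \cite{basri}, power laws for the total loss in \cite{vy}, and the influence of the random initial function in \cite{cll}. These results concern mainly ReLU networks. Finite networks are compared with kernel dynamics in mean square in \cite{bm}. We need a different kind of estimate, because the residuals that we compare can be much smaller than $H^{-1/2}$. We obtain a \emph{relative} error bound at individual samples. To do so we whiten the features by a regularized kernel operator, a device from the theory of random features \cite{bach,rr}.

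It is well known that analytic continuation loses accuracy according to a power law whose exponent is a harmonic measure \cite{dt,trefethen,gh}. Proposition~\ref{prop:extra} is an instance of this principle, formulated through a reproducing kernel as in \cite{gh}. We use it as a tool and include a proof for our kernel. Potential theory has entered outlier detection through Christoffel functions \cite{lp}. In particular, \cite{bpss} studies the addition of point masses and shows, in planar settings, that the polynomial leverage score of an outlier tends to one. Our rank-one step is the kernel analogue of such point-mass formulas, which go back to Uvarov \cite{uvarov}. Leverage increases monotonically with the degree, however, so those results contain no closing time.

\section{A Sharp Analysis of the IM Window}
\label{sec:main}

\subsection{Preliminaries and Problem Setup}

\paragraph{Data Distribution}
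The samples $x_1,\dots,x_n$ lie in the closed unit ball of $\R^p$, where $p\ge2$. We write $|\cdot|$ for the Euclidean norm and $\In$ for the set of inliers.

\begin{assumption}[Clustered inliers]\label{as:in}
The balls $B_k=\{x:|x-\mu_k|\le\varepsilon_c\}$, $k=1,\dots,K$, have radius $\varepsilon_c>0$ and lie in the unit ball. The inliers are i.i.d.\ with a density that vanishes outside $\bigcup_kB_k$ and is bounded below by a positive constant on it.
\end{assumption}

The network below is an odd function. It reconstructs $0$ exactly and has the same loss at $x$ and $-x$. We therefore put $E:=\bigcup_k\bigl(B_k\cup(-B_k)\bigr)$.

\begin{assumption}[Isolated outliers]\label{as:out}
The outliers are located at nonzero points $z_1,\dots,z_m\notin E$, with $m\ge1$ and $z_j\ne\pm z_l$ for $j\ne l$. The point $z_j$ occurs $\rho_jn\ge1$ times in the sample, and $\sum_j\rho_j\le1/2$.
\end{assumption}

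The basic case is $\rho_j=1/n$, in which each outlier occurs once. The clusters may overlap, and an outlier may be at any positive distance from $E$.

\paragraph{Model Setup}
Let $\phi=\tanh$. The autoencoder is
\[
F(x)=H^{-1/2}A\phi(Wx)=H^{-1/2}\sum_{h=1}^H a_h\,\phi(w_h\cdot x),
\]
where the $w_h\in\R^p$ are the rows of $W$ and the $a_h\in\R^p$ are the columns of $A$.

\begin{assumption}[Initialization]\label{as:init}
The initial $w_h$ are i.i.d.\ with a density that vanishes outside $Q:=[-R,R]^p$ and is bounded below by a positive constant on $Q$. The initial entries of $A$ are i.i.d.\ with a log-concave density of mean zero and variance one, for example Gaussian or uniform. The two matrices and the data are independent.
\end{assumption}

The Kaiming uniform encoder \cite{he} is the case of a constant density with $R=\sqrt{6/p}$.

\paragraph{Training via Gradient Descent}
We run gradient descent (GD) on $\frac1{2n}\sum_i|F(x_i)-x_i|^2$ with a step size $\eta\in(0,1/2]$. Either $W$ alone is trained or both $W$ and $A$ are, and all results hold in both cases. Let $F_\tau$ be the network after $\tau$ steps and let $\ell_\tau(x):=|F_\tau(x)-x|^2$. We let $n\to\infty$. The width $H$ and the frequencies $\rho_j$ may depend on $n$, and everything else is fixed.

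\paragraph{The Exponent}
All possible initial neurons $\phi(w\cdot x)$ extend holomorphically to
\[
\Omega:=\{\zeta\in\C^p:\ w\cdot\zeta\ne \mathrm i\pi/2\ \text{ for all }w\in Q\},
\]
an open set that contains $\R^p$. The dot product is bilinear throughout.

\begin{definition}[Plurisubharmonic measure, see \cite{klimek}]
For $z\in\R^p$, let
\[
\omega(z):=-\sup\{u(z):\ u\text{ plurisubharmonic on }\Omega,\ u\le0\text{ on }\Omega,\ u\le-1\text{ on }E\}.
\]
\end{definition}

In one complex variable this is the probability that Brownian motion started at $z$ hits $E$ before it leaves $\Omega$. We write $\omega_j:=\omega(z_j)$. Proposition~\ref{prop:omega} shows that $0<\omega_j<1$.

\subsection{Theoretical Analysis}

\begin{theorem}[Loss curves]\label{thm:main}
Let Assumptions~\ref{as:in}--\ref{as:init} hold. Fix $\gamma,a,D>0$ and let $H\ge n^\gamma$. With probability tending to one, the following bounds hold for all integers $1\le\tau\le n^D$ and all $j$:
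\begin{gather}
\frac{n^{-a}}{\tau}\le\frac1{|\In|}\sum_{x\in\In}\ell_\tau(x)\le\max_{x\in\In}\ell_\tau(x)\le\frac{n^{a}}{\tau},\label{eq:inl}\\
n^{-a}\le\frac{\ell_\tau(z_j)}{\min\{\tau^{-\omega_j},\ \rho_j^{-2}\tau^{\omega_j-2}\}}\le n^{a}.\label{eq:outl}
\end{gather}
\end{theorem}

Dividing \eqref{eq:outl} by \eqref{eq:inl} gives \eqref{eq:tent}, and with it both ends of the window.

\begin{corollary}[The IM window]\label{cor:window}
In the setting of Theorem~\ref{thm:main}, suppose that all $\rho_j$ equal $\rho$, where $\rho\le n^{-\beta}$ for a fixed $\beta>0$. Put
\[
\omega:=\min_j\omega_j,\qquad T_\star:=\rho^{-2/(1-\omega)}.
\]
With probability tending to one, both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{Perfect separation.} For every $\tau\in[n^a,\,n^{-a}T_\star]$, we have $\max_{x\in\In}\ell_\tau(x)<\min_j\ell_\tau(z_j)$.
\item \emph{Reversal.} For every $\tau\in[n^aT_\star,\,n^D]$, we have $\min_j\ell_\tau(z_j)<|\In|^{-1}\sum_{x\in\In}\ell_\tau(x)$.
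\end{enumerate}
\end{corollary}

In the notation of \cite{kk}, this says that $T_1=n^{o(1)}$ and $T_2=\rho^{-2/(1-\omega)+o(1)}$. The next statement describes the exponent.

\begin{proposition}[Dependence of the exponent]\label{prop:omega}
Let $z\in\R^p\setminus E$ be nonzero. In each limit below, all other parameters are fixed.
\begin{enumerate}[label=(\roman*)]
\item We have $0<\omega(z)<1$, and $\omega(z)$ is nondecreasing in $\varepsilon_c$ and nonincreasing in $R$.
\item As $\varepsilon_c\to0$, $\omega(z)\asymp1/\log(1/\varepsilon_c)$. As $R\to0$, $1-\omega(z)\asymp1/\log(1/R)$.
\item If the line $\R z$ does not meet $E$, then $\omega(z)\to0$ as $R\to\infty$.
\end{enumerate}
\end{proposition}

\begin{itemize}[leftmargin=1.5em]
\item[$\diamond$] \textbf{(Persistence)} The closing exponent $2/(1-\omega)$ is finite and larger than $2$. It decreases to $2$ as the clusters shrink, so compact clusters shorten the window. This is the opposite of the dependence suggested in \cite{kk}. The exponent grows like $\log(1/R)$ as the weight bound tends to zero. It depends on the densities of the inliers and of the encoder weights only through their supports. In particular, it is the same for all fixed cluster proportions.

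\item[$\diamond$] \textbf{(Strength)} For every outlier the loss ratio peaks at $\rho_j^{-1}n^{o(1)}$, at step $\rho_j^{-1/(1-\omega_j)}n^{o(1)}$. The geometry decides when the peak occurs, and the frequency alone decides its height. The simulations of \cite{kk} show a stronger effect at smaller outlier rates, which the theory there does not account for.
\end{itemize}

The two branches of \eqref{eq:outl} have an informal explanation. At first the outlier has no influence on training. It is reconstructed by analytic continuation from the inliers, with loss $\tau^{-\omega}$. Its influence on its own fit is measured by $Y=\rho\tau^{1-\omega}$. As in the leave-one-out formula of ridge regression, this influence divides its residual by $1+Y$. The loss ratio is thus $\rho^{-1}Y/(1+Y)^2$, which peaks at $Y=1$ and returns to one only at $Y\approx1/\rho$.

\begin{remark}[Relation to the earlier guarantee]\label{rem:kk}
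The separation result of \cite{kk} cannot supply part (i) of Corollary~\ref{cor:window}, because its regularity conditions exclude the outliers to which it refers. In the notation of that paper, let $\nu=\varepsilon_c+\rho\varepsilon_o$ and let $L_F=\|A\|B_1R_W$, which is a Lipschitz constant for all networks considered there. The full statement in its appendix requires
\[
\delta>2\zeta_T+4\nu,\qquad\text{where }\zeta_T\ge L_F(\varepsilon_c+\varepsilon_o).
\]
Here $\delta$ is the smallest distance between centers and $\varepsilon_o$ bounds all outlier perturbations. The cluster-centered iterates of \cite{kk} map each center, in the limit, to within $\nu$ of itself. Applied to the closest pair of centers, this gives $L_F\delta\ge\delta-2\nu>\delta/2$. Hence $L_F>1/2$ and $\varepsilon_o<\delta$. A well-separated outlier, however, has a perturbation larger than $\delta+2\varepsilon_c$.
\end{remark}

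\begin{remark}[Width]
The width $H=n^{0.01}$ is allowed. The reversal therefore does not require enough parameters to interpolate the sample.
\end{remark}

\section{An Explicit Example and Guidelines}
\label{sec:example}

\subsection{One Cluster on a Coordinate Axis}

Let $K=1$ and $\mu_1=(\mu,0,\dots,0)$ with $\mu>\varepsilon_c$. Put $x_\pm=\mu\pm\varepsilon_c$ and let $z=(s,0,\dots,0)$ with $s>x_+$. Appendix~\ref{app:omega} shows that
\begin{equation}\label{eq:elliptic}
\omega(z)=\frac{\mathcal J(s^2)}{\mathcal J(x_+^2)},\qquad
\mathcal J(y):=\int_y^\infty\frac{du}{\sqrt{(u-x_-^2)(u-x_+^2)(u+\pi^2/(4R^2))}}.
\end{equation}
Take $p=2$, the Kaiming value $R=\sqrt3$, $\mu=0.4$, $s=1$ and a single outlier, so that $\rho=1/n$. Evaluating \eqref{eq:elliptic} gives the following rounded exponents.

\begin{center}
\begin{tabular}{c|cccc}
\toprule
$\varepsilon_c$ & $\omega$ & peak ratio & time of the peak & end of the window\\
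\midrule
$0.05$ & $0.36$ & $n$ & $n^{1.55}$ & $n^{3.10}$\\
$0.20$ & $0.49$ & $n$ & $n^{1.98}$ & $n^{3.95}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Theory-Driven Guidelines}

\paragraph{Stopping Without Knowing the Geometry}
Since $\omega>0$, the range $n^a\le\tau\le\rho^{-2}$ lies inside the window for every configuration covered by Corollary~\ref{cor:window}, once $n$ is large. For unrepeated outliers one may stop at $\tau=n$.

\paragraph{Trading Speed for Persistence}
Compact clusters and a large weight bound decrease $\omega$. The loss ratio then rises faster and also falls sooner. A small weight bound has the reverse effect. Neither choice changes the exponent of the peak ratio.

\section{Concluding Remarks}
\label{sec:conclusion}

For isolated outliers, the IM window of a tanh autoencoder ends at a polynomial time, and we have identified the exponent. The result is asymptotic. The dimension and the number of outlier locations are fixed, and the factors $n^{o(1)}$ may be large at practical sample sizes. Although the network can be narrow, each neuron moves little. We have run no experiments. The simulations of \cite{kk} use Adam and a fixed fraction of diffuse outliers, so they fall outside our assumptions. The closing time for diffuse outliers, and for Gaussian encoder weights, is left open.

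\appendix
\numberwithin{equation}{section}

\section{Theoretical Studies}
\label{sec:proofs}

After the setup in Appendix~\ref{app:setup}, the proof has four steps. Appendix~\ref{app:extra} computes how well the value at an outlier can be extrapolated from the other samples. Appendix~\ref{app:linear} puts the outlier back and obtains the spectral information needed for the linearized dynamics. Appendix~\ref{app:track} compares these dynamics with GD, and Appendix~\ref{app:main} derives the bounds for a single run. Appendix~\ref{app:omega} proves Proposition~\ref{prop:omega} without using these four steps.

\subsection{Preliminaries and Technical Setup}
\label{app:setup}

Constants $C,c>0$ may depend on the fixed parameters and on the auxiliary exponents $\theta$ and $a$. They do not depend on $n$, $H$, $\rho_j$ or time. We write $X\lesssim Y$ if, for every $a>0$, with probability tending to one, $X\le n^aY$ holds for all values of the indices in the stated range. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. We abbreviate plurisubharmonic to psh.

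Let $\iota=1$ if the decoder is trained and $\iota=0$ otherwise. With $w$ distributed as an initial encoder row, define
\[
\Theta(x,y):=\Ex\bigl[(x\cdot y)\,\phi'(w\cdot x)\phi'(w\cdot y)+\iota\,\phi(w\cdot x)\phi(w\cdot y)\bigr].
\]
Since $\phi'^2+\phi^2\le1$, we have $\Theta(x,x)\le1$ on the unit ball. Let $P_n$ be the empirical measure of the whole sample. The operator $Sg=\int\Theta(\cdot,y)g(y)\,dP_n(y)$ on $L^2(P_n)$ has an orthonormal eigenbasis $(e_i)$ with eigenvalues $\lambda_i\in[0,1]$. At every sample point $x$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_ie_i(x)^2=1/P_n(\{x\})\le n .
\end{equation}

The cube $Q$ is convex and symmetric. Hence, for $w\in Q$ and $\zeta\in\Omega$, the number $w\cdot\zeta$ avoids both rays $\pm\mathrm i[\pi/2,\infty)$, which contain all poles of $\phi$. The set $\Omega$ is symmetric and star-shaped. It is pseudoconvex because its complement is a union of complex hyperplanes.

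Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$. Every $f$ with $\|f\|_{\mathcal H}\le1$ has the form
\[
f(x)=\Ex\bigl[\phi'(w\cdot x)\,x\cdot g_1(w)+\iota\,\phi(w\cdot x)g_2(w)\bigr],\qquad \Ex\bigl[|g_1|^2+g_2^2\bigr]\le1 .
\]
These functions are odd, extend holomorphically to $\Omega$, and are uniformly bounded on each compact subset of $\Omega$.

We use the following published results.

\begin{description}
\item[(GN)] \emph{Sobolev interpolation and embedding} \cite{adams}. For a convex body $B\subset\R^p$ and $\theta\in(0,1)$ there are $k$ and $C$ such that $\|g\|_{C^1(B)}\le C\|g\|_{L^2(B)}^{1-\theta}\|g\|_{C^k(B)}^{\theta}$ for all smooth $g$.

\item[(MA)] \emph{Martineau--Aizenberg duality} \cite[Chapter 3]{aps}. Let $B\subset\C^p$ be compact and convex with $0\in B$, and let $B^*=\{\zeta:b\cdot\zeta\ne1\text{ for all }b\in B\}$. For a continuous linear functional $\mathcal A$ on the germs of holomorphic functions at $B$, put $f(\zeta)=\mathcal A\bigl(b\mapsto(1-b\cdot\zeta)^{-1}\bigr)$. The map $\mathcal A\mapsto f$ is a topological isomorphism onto the space of holomorphic functions on $B^*$. In particular, for each open $U\supset B$ there are a compact $L\subset B^*$ and a constant $C$ such that $|\mathcal A(g)|\le C\sup_L|f|\sup_U|g|$ for all $\mathcal A$ and all $g$ holomorphic on $U$.

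\item[(OT)] \emph{Ohsawa--Takegoshi extension from a point} \cite{ot}. Let $\Omega'\subset\C^p$ be bounded and pseudoconvex. If $u$ is psh on $\Omega'$ and $u(z)>-\infty$, there is a holomorphic $f$ on $\Omega'$ with $f(z)=e^{u(z)/2}$ and $\int_{\Omega'}|f|^2e^{-u}\le C$, where $C$ depends only on $\Omega'$.

\item[(OW)] \emph{Oka--Weil approximation} \cite[Theorem 4.3.2]{hormander}. Let $L'$ be a closed sublevel set of a continuous psh exhaustion function of $\Omega$. Every function holomorphic near $L'$ is a uniform limit on $L'$ of functions holomorphic on $\Omega$.

\item[(CW)] \emph{Carbery--Wright inequality} \cite{cw}. If $X$ is a log-concave random vector and $q\ge0$ is a polynomial of degree at most two, then $\mathbb P(q(X)\le y)\le C(y/\Ex q(X))^{1/2}$ for all $y>0$, with an absolute constant $C$.
\end{description}

For $r>1$, let $\mathcal E_r\subset\C$ be the open filled ellipse with foci $\pm1$ whose semi-axes sum to $r$. Suppose that $u$ is subharmonic, $u\le0$ on $\mathcal E_r$ and $u\le-1$ on $[-1,1]$. Comparison with $\log|s+\sqrt{s^2-1}|$ by the maximum principle gives
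\begin{equation}\label{eq:ellipse}
u\le-\Bigl(1-\frac{\log r'}{\log r}\Bigr)\quad\text{on }\mathcal E_{r'},\qquad 1<r'<r .
\end{equation}

\begin{lemma}[Local Propagation of Smallness]\label{lem:prop}
Let $B\subset\R^p$ be a finite union of convex bodies, let $V\subset\C^p$ be an open neighborhood of $B$, and let $\theta\in(0,1)$. There is an open set $U$ with $B\subset U\subset V$ such that every psh $u\le0$ on $V$ with $u\le-1$ on $B$ satisfies $u\le-1+\theta$ on $U$. Consequently, $\sup_U|g|\le(\sup_B|g|)^{1-\theta}(\sup_V|g|)^\theta$ for every bounded holomorphic $g$ on $V$.
\end{lemma}

\begin{proof}
Each point of $B$ belongs to a nondegenerate parallelepiped contained in $B$. After a real affine change of variables this is $[-1,1]^p$. Choose $r>1$ with $\mathcal E_r^p\subset V$. Applying \eqref{eq:ellipse} in one coordinate at a time gives $u\le-(1-\log r'/\log r)^p$ on $\mathcal E_{r'}^p$. This is at most $-1+\theta$ for $r'$ close to $1$. Let $U$ be the union of these neighborhoods. The last claim follows by taking for $u$ an affine function of $\log|g|$.
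\end{proof}

\subsection{Extrapolation from the Inliers}
\label{app:extra}

Let $\nu$ be a finitely supported signed measure on the unit ball, with total variation $|\nu|$. Define
\[
G_\nu(w):=\int\phi(w\cdot x)\,d\nu(x),\qquad
\|\nu\|_\Theta^2:=\iint\Theta\,d\nu\,d\nu=\Ex\bigl[|\nabla G_\nu(w)|^2+\iota\,G_\nu(w)^2\bigr].
\]
Note that $\|\nu\|_\Theta\le|\nu|$.

\begin{lemma}[Interpolation Bounds]\label{lem:feat}
For each $\theta\in(0,1)$ there are $C,r>0$ and a compact set $L\subset\Omega$ such that the following hold for all $\nu$.
\begin{enumerate}[label=(\roman*)]
\item At all real $w$ within distance $r$ of $Q$, the function $G_\nu$ and its first two derivatives are bounded by $C\|\nu\|_\Theta^{1-\theta}|\nu|^\theta$.
\item $\|\nu\|_\Theta^2\le C\,(\Ex\, G_\nu(w)^2)^{1-\theta}|\nu|^{2\theta}$.
\item $|\int f\,d\nu|\le C\sup_L|f|\;\|\nu\|_\Theta^{1-\theta}|\nu|^\theta$ for every odd holomorphic $f$ on $\Omega$.
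\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=\{w\in\C^p:\operatorname{dist}(w,Q)<1\}$. On $V$ we have $|\operatorname{Im}(w\cdot x)|<1<\pi/2$, so $G_\nu$ is holomorphic and bounded by $C|\nu|$ there. Cauchy's estimates give $\|G_\nu\|_{C^k(Q)}\le C_k|\nu|$ for every $k$. The density of $w$ is bounded below, so (GN) applied to $G_\nu$ gives (ii). Applying (GN) to the components of $\nabla G_\nu$, and using $G_\nu(0)=0$, we get
\begin{equation}\label{eq:supQ}
\sup_Q\bigl(|G_\nu|+|\nabla G_\nu|\bigr)\le C\|\nu\|_\Theta^{1-\theta/2}|\nu|^{\theta/2}.
\end{equation}
Lemma~\ref{lem:prop} with exponent $\theta/2$ now gives $\sup_U|G_\nu|\le C\|\nu\|_\Theta^{1-\theta}|\nu|^\theta$ on a complex neighborhood $U$ of $Q$. Cauchy's estimates yield (i).

For (iii), put
\[
\psi(s):=\frac1{s-\mathrm i\pi/2}+\frac1{s+\mathrm i\pi/2}=\frac{2s}{s^2+\pi^2/4},\qquad
\Psi_\nu(w):=\int\psi(w\cdot x)\,d\nu(x).
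\]
The partial fraction expansion of $\tanh$ reads $\phi(s)=\sum_k\psi(s/k)/k$, summed over odd $k\ge1$. M\"obius inversion gives $\psi(s)=\sum_k\operatorname{mob}(k)\phi(s/k)/k$ over the same range, where $\operatorname{mob}$ is the M\"obius function. All series involved converge absolutely for real $s$, because $|\psi(s)|\le C|s|$. For $w\in Q$ we have $|G_\nu(w/k)|\le Ck^{-1}\sup_Q|\nabla G_\nu|$, and therefore $\sup_Q|\Psi_\nu|\le C\sup_Q|\nabla G_\nu|$. Also $|\Psi_\nu|\le C|\nu|$ on $V$. By \eqref{eq:supQ} and Lemma~\ref{lem:prop},
\[
\sup_U|\Psi_\nu|\le C\|\nu\|_\Theta^{1-\theta}|\nu|^\theta .
\]
Apply (MA) to $B=\frac{2}{\mathrm i\pi}Q$, for which $B^*=\Omega$. After rescaling, we obtain a functional $\mathcal A$ on the germs at $Q$ with
\[
f(\zeta)=\mathcal A\bigl(w\mapsto(w\cdot\zeta-\mathrm i\pi/2)^{-1}\bigr),\qquad |\mathcal A(g)|\le C\sup_L|f|\sup_U|g|.
\]
Since $f$ is odd, $2f(x)=f(x)-f(-x)=\mathcal A(w\mapsto\psi(w\cdot x))$. Thus $2\int f\,d\nu=\mathcal A(\Psi_\nu)$, which proves (iii).
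\end{proof}

For a finitely supported positive measure $P$ and $t\ge1$, define
\begin{equation}\label{eq:vdef}
v_P(t,x):=\sup\Bigl\{f(x)^2:\ \|f\|_{\mathcal H}^2+t\!\int\! f^2dP\le1\Bigr\}
=\min_g\Bigl\{\|\delta_x-gP\|_\Theta^2+\frac1t\int g^2dP\Bigr\}.
\end{equation}
Both expressions equal $\langle\Theta_x,(I+t\int\Theta_y\otimes\Theta_y\,dP(y))^{-1}\Theta_x\rangle_{\mathcal H}$, where $\Theta_x=\Theta(x,\cdot)$. For the first this is the Cauchy--Schwarz inequality, and for the second it is the ridge regression formula. At a sample point $x$, it follows that
\begin{equation}\label{eq:vspec}
v_{P_n}(t,x)=\sum_i\frac{\lambda_ie_i(x)^2}{1+t\lambda_i}.
\end{equation}

\begin{lemma}[Sampling Inequality]\label{lem:samp}
Fix $D>0$. Uniformly over $1\le t\le n^D$ and over all $f$ with $\|f\|_{\mathcal H}\le1$ and $\int_Ef^2dP_n\le1/t$, we have $\sup_Ef^2\lesssim1/t$.
\end{lemma}

\begin{proof}
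There are at least $n/2$ inliers, and intersections of two balls form a VC class. Hence, with probability tending to one,
\[
P_n\bigl(\{y\in B_k:|y-x|\le r\}\bigr)\ge cr^p\qquad\text{for all }k,\ x\in B_k,\ r\in[n^{-1/(3p)},\varepsilon_c].
\]
Let $s=\sup_E|f|\le1$. We may assume that $s\ge t^{-1/2}$. Since $f$ is odd, the supremum is attained at a point $x$ of some $B_k$. By (GN), $|\nabla f|\le Cs^{1-\theta}$ on $B_k$. So $|f|\ge s/2$ at the points of $B_k$ within distance $r=cs^\theta$ of $x$. If $\theta$ is small in terms of $D$ and $p$, this radius is in the range above for large $n$. Then $1/t\ge cs^{2+\theta p}$, and so $s^2\le Ct^{-1+\theta p/2}$. The claim follows because $\theta$ is arbitrarily small.
\end{proof}

\begin{proposition}[Extrapolation Exponent]\label{prop:extra}
Fix $D>0$ and $j$. Let $z=z_j$ and $P'=P_n-\rho_j\delta_z$. Then $v_{P'}(t,z)\approx t^{-\omega(z)}$ for $1\le t\le n^D$.
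\end{proposition}

\begin{proof}
Write $\omega=\omega(z)$ and $v=v_{P'}(t,z)$, and fix $\theta\in(0,\omega)$.

\emph{Upper bound.} Exhaust $\Omega$ by increasing, relatively compact open sets $\Omega_k\supset E\cup\{z\}$. Let $u_k$ be the upper semicontinuous regularization of the supremum of all psh $u\le0$ on $\Omega_k$ with $u\le-1$ on $E$. Then $u_k$ is psh and $-1\le u_k\le0$. Lemma~\ref{lem:prop} shows that $u_k=-1$ on $E$. The $u_k$ decrease to a psh function on $\Omega$ that is admissible in the definition of $\omega$. Hence $u_k(z)\le-\omega+\theta$ for some $k$.

Let $C_k\ge2$ bound the unit ball of $\mathcal H$ on $\Omega_k$. If $\|f\|_{\mathcal H}\le1$ and $\sup_E|f|\le s$ with $0<s\le1$, then $\log(|f|/C_k)/\log(C_k/s)\le u_k$. Thus $|f(z)|\le C_ks^{\omega-\theta}$. The first formula in \eqref{eq:vdef} and Lemma~\ref{lem:samp} give $v\lesssim t^{-\omega+\theta}$.

\emph{Lower bound.} Choose an admissible $u$ with $u(z)\ge-\omega-\theta$. Replacing $u$ by $\max(u,-1)$, we may assume that $u\ge-1$. Let $L$ be the set in Lemma~\ref{lem:feat}. For a continuous psh exhaustion function of $\Omega$, choose a closed sublevel set $L'\supset L\cup(-L)\cup E\cup\{z\}$ and an open sublevel set $\Omega'\supset L'$.

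Applying (OT) with the weight $u\log t$ gives a holomorphic $f_0$ on $\Omega'$ with $f_0(z)=t^{u(z)/2}$ and $\int_{\Omega'}|f_0|^2t^{-u}\le C$. We have $t^{-u}\ge1$ on $\Omega'$, and $t^{-u}\ge t^{1-\theta}$ on the open neighborhood $\{u<-1+\theta\}$ of $E$. By the mean value inequality, $f=f_0$ satisfies
\begin{equation}\label{eq:test}
\sup_{L\cup(-L)}|f|\le C,\qquad\sup_E|f|\le Ct^{-(1-\theta)/2},\qquad|f(z)|\ge\tfrac12t^{-(\omega+\theta)/2}.
\end{equation}
By (OW), there is a function $f_1$ holomorphic on $\Omega$ that is within $1/(2t)$ of $f_0$ on $L'$. It also satisfies \eqref{eq:test}. Fix a polynomial $q$ with $q(z)=1$ that vanishes at $-z$ and at $\pm z_l$ for all $l\ne j$. Then
\[
f(\zeta):=q(\zeta)f_1(\zeta)-q(-\zeta)f_1(-\zeta)
\]
is odd, satisfies \eqref{eq:test}, and vanishes at the other outliers.

Let $g$ attain the minimum in \eqref{eq:vdef} and put $\nu=\delta_z-gP'$. Then $\|\nu\|_\Theta^2\le v\le1$, $\int|g|\,dP'\le\sqrt{tv}$ and $|\nu|\le2\sqrt t$. By Lemma~\ref{lem:feat}(iii),
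\[
\tfrac12t^{-(\omega+\theta)/2}\le\Bigl|\int f\,d\nu\Bigr|+\Bigl|\int fg\,dP'\Bigr|
\le Ct^{\theta/2}v^{(1-\theta)/2}+Ct^{\theta/2}v^{1/2}.
\]
Hence $v\ge c\,t^{-(\omega+2\theta)/(1-\theta)}$. Since $\theta$ is arbitrary and $t\le n^D$, the two bounds prove the claim.
\end{proof}

\subsection{Linearized Dynamics on the Contaminated Sample}
\label{app:linear}

For a sample point $x$, define
\[
h_\tau(x):=\sum_i\lambda_i(1-\eta\lambda_i)^{2\tau}e_i(x)^2,\qquad
d_\tau(x):=\sum_i\frac{\lambda_ie_i(x)^2}{(1+\tau\lambda_i)^2}.
\]
Then $h_\tau\le Cd_\tau$. The rates claimed in Theorem~\ref{thm:main} are
\[
s_\tau(x):=1/\tau\quad(x\in\In),\qquad s_\tau(z_j):=\min\{\tau^{-\omega_j},\rho_j^{-2}\tau^{\omega_j-2}\}.
\]
In both cases $s_\tau\ge\tau^{-2}$.

\begin{proposition}[Spectral Form of the Loss Curves]\label{prop:linear}
Fix $D>0$. For $1\le\tau\le n^D$, all sample points $x$ and all $j$,
\[
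d_\tau(x)\lesssim s_\tau(x),\qquad h_\tau(z_j)\gtrsim s_\tau(z_j),\qquad\int_{\In}h_\tau\,dP_n\gtrsim1/\tau .
\]
\end{proposition}

\begin{proof}
For an inlier $x$, \eqref{eq:vspec} and Lemma~\ref{lem:samp} give $d_\tau(x)\le v_{P_n}(\tau,x)\lesssim1/\tau$.

Now fix an outlier $z=z_j$, and write $\rho=\rho_j$ and $\kappa=1-\omega_j\in(0,1)$. All times below are real numbers between $1$ and a fixed power of $n$. By Proposition~\ref{prop:extra},
\[
Y(t):=\rho\,t\,v_{P'}(t,z)\approx\rho t^\kappa .
\]
Put $\Lambda(t):=\min\{\rho t^\kappa,(\rho t^\kappa)^{-1}\}$. Then $s_t(z)=\Lambda(t)/(\rho t)$, and $N^{-\kappa}\le\Lambda(Nt)/\Lambda(t)\le N^\kappa$ for $N\ge1$.

\emph{Step 1: adding the outlier.} By \eqref{eq:parseval}, $\sigma:=\sum_i\rho\,e_i(z)^2\delta_{\lambda_i}$ is a probability measure. The Sherman--Morrison formula gives $v_{P_n}(t,z)=v_{P'}(t,z)/(1+Y(t))$. By \eqref{eq:vspec}, this means that
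\begin{equation}\label{eq:rankone}
\Pi(t):=\int\frac{t\lambda}{1+t\lambda}\,d\sigma(\lambda)=\frac{Y(t)}{1+Y(t)} .
\end{equation}
Let $\varphi(y)=y/(1+y)^2$ and $\Delta(t):=\int\varphi(t\lambda)\,d\sigma(\lambda)=\rho t\,d_t(z)$. Then
\[
\Delta(t)\le\min\{\Pi(t),1-\Pi(t)\}\lesssim\Lambda(t),
\]
which proves $d_\tau(z)\lesssim s_\tau(z)$.

\emph{Step 2: a lower bound for $\Delta$.} Fix $a>0$ and let $N=n^a$. Since $\kappa>0$, we have $Y(Nt)\ge2Y(t)$ with probability tending to one. Since $v_{P'}$ is nonincreasing in $t$, we also have $Y(Nt)\le NY(t)$. The two sides of \eqref{eq:rankone} give
\[
N\Delta(t)\ge\int\frac{(N-1)t\lambda}{(1+t\lambda)(1+Nt\lambda)}\,d\sigma
=\frac{Y(Nt)-Y(t)}{(1+Y(t))(1+Y(Nt))}\ge\frac{\varphi(Y(t))}{N}.
\]
Now $\varphi(y)\ge\frac14\min(y,1/y)$ and $a$ is arbitrary, so $\Delta(t)\approx\Lambda(t)$.

\emph{Step 3: localizing the spectral mass.} Again let $N=n^a$, and let $t\ge N$. For $y>N$ we have $\varphi(y)\le\frac4N\varphi(y/N)$, and for $y<1/N$ we have $\varphi(y)\le\frac4N\varphi(Ny)$. The eigenvalues with $t\lambda\notin[1/N,N]$ therefore contribute at most
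\[
\frac4N\bigl(\Delta(t/N)+\Delta(Nt)\bigr)\lesssim N^{\kappa-1}\Lambda(t)
\]
to $\Delta(t)$. Since $\kappa<1$, this is less than $\Delta(t)/2$ with probability tending to one. Taking $t=N\tau$ and using $\varphi\le1$, we obtain
\begin{equation}\label{eq:band}
\sigma\bigl([N^{-2}\tau^{-1},\tau^{-1}]\bigr)\gtrsim\Lambda(\tau)/N .
\end{equation}
For $\lambda\le1/\tau$ we have $(1-\eta\lambda)^{2\tau}\ge e^{-2}$. Hence $h_\tau(z)\gtrsim N^{-3}\Lambda(\tau)/(\rho\tau)$. As $a$ is arbitrary, $h_\tau(z)\gtrsim s_\tau(z)$.

\emph{Step 4: the inliers.} Apply \eqref{eq:band} at the times $N^{3k}\tau$, $k=0,\dots,m$. The corresponding intervals are disjoint, and each contains an eigenvalue. So there is a set $\mathcal N$ of $m+1$ indices with $\lambda_i\in[N^{-3m-2}\tau^{-1},\tau^{-1}]$ for $i\in\mathcal N$. By \eqref{eq:parseval},
\[
\sum_{i\in\mathcal N}\int_{\In}e_i^2\,dP_n=m+1-\sum_{l=1}^m\sum_{i\in\mathcal N}\rho_l\,e_i(z_l)^2\ge1 .
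\]
Thus $\int_{\In}h_\tau\,dP_n\ge e^{-2}N^{-3m-2}/\tau$. As $a$ is arbitrary, the last claim follows.
\end{proof}

\subsection{From the Linearized Dynamics to Gradient Descent}
\label{app:track}

Fix $D$ and put $\hS:=S+n^{-2D-2}I$. Operators on $L^2(P_n)$ act coordinatewise on $L^2(P_n;\R^p)$, and $\|\cdot\|$ denotes the norm of either space or an operator norm. Define the residual, the whitened residual and the whitened feature by
\[
r_\tau(x):=F_\tau(x)-x,\qquad\xi_\tau:=\hS^{-1/2}r_\tau,\qquad\Phi(w):=\hS^{-1/2}\bigl[x\mapsto\phi(w\cdot x)\bigr].
\]

Let $\|g\|=1$ and $\nu=(\hS^{-1/2}g)P_n$. Then $G_\nu(w)=\langle g,\Phi(w)\rangle$, $\|\nu\|_\Theta\le1$ and $|\nu|\le n^{D+1}$. Lemma~\ref{lem:feat}(i) with small $\theta$ therefore gives the following. For each $a>0$ there is $r>0$ such that, for large $n$,
\begin{equation}\label{eq:white}
\|\Phi(w)\|,\ \|\partial_k\Phi(w)\|,\ \|\partial_k\partial_l\Phi(w)\|\le n^a\qquad\text{for all $k,l$ and }\operatorname{dist}(w,Q)\le r .
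\end{equation}

\begin{proposition}[Relative Perturbation of the GD Path]\label{prop:track}
Let $H\ge n^\gamma$. Then $\|\xi_0\|\lesssim1$ and, with probability tending to one,
\[
\bigl\|(I+\tau S)\bigl(\xi_\tau-(I-\eta S)^\tau\xi_0\bigr)\bigr\|\le n^{-\gamma/4}\qquad\text{for all }1\le\tau\le n^D .
\]
\end{proposition}

\begin{proof}
Condition on the data. Fix $a\in(0,\gamma/44)$ and let $M=n^a$. Let $\vartheta_h$ denote the trained parameters of neuron $h$, so that $\vartheta_h=w_h$ or $\vartheta_h=(w_h,a_h)$. Put $N_h(\vartheta_h):=a_h\Phi(w_h)\in L^2(P_n;\R^p)$. Since $\partial_l\Phi(0)=\hS^{-1/2}[x\mapsto x_l]$, the whitened residual is
\[
\xi=H^{-1/2}\sum_hN_h(\vartheta_h)-\bigl(\partial_l\Phi(0)\bigr)_{l=1}^p ,
\]
and the loss is $\frac12\langle\xi,\hS\xi\rangle$. Let $J_s$ be the derivative of $\xi$ with respect to all trained parameters at step $s$. The GD update of the parameters is $-\eta J_s^*\hS\xi_s$.

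Let $b_h$ be the initial value of $1+|a_h|$. By \eqref{eq:white}, the first two derivatives of $N_h$ are bounded by $CMb_h$ as long as $\vartheta_h$ is within $\min(r,1)$ of its initial value.

\emph{Initialization.} The operator $J_0J_0^*$ is an average of $H$ i.i.d.\ operators. They have mean $S\hS^{-1}$ and Hilbert--Schmidt norms at most $CM^2b_h^2$. Moreover $\Ex\|\xi_0\|^2\le CM^2$, and $b_h$ has moments of all orders. By Markov's inequality and the law of large numbers, with probability tending to one,
\[
\|\xi_0\|\le M^2,\qquad\|J_0J_0^*-S\hS^{-1}\|\le M^3H^{-1/2},\qquad\max_hb_h\le H^{1/4},\qquad\frac1H\sum_hb_h^3\le C .
\]
The first bound proves $\|\xi_0\|\lesssim1$. We work on this event and take $n$ large.

\emph{Induction.} We claim that $\|\hS\xi_s\|\le M^3/(s+1)$ for $0\le s\le n^D$. This holds for $s=0$. Suppose that it holds for all $s<\tau$, where $1\le\tau\le n^D$. At each step $s<\tau$, neuron $h$ moves by at most $CM^4H^{-1/2}b_h/(s+1)$. Its total displacement up to step $\tau$ is thus at most
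\[
M^5H^{-1/2}b_h\le M^5H^{-1/4}=o(1),
\]
so the derivative bounds remain valid at each of these steps. It follows that
\[
\|J_sJ_s^*-J_0J_0^*\|\le\frac1H\sum_hCM^2b_h^2\cdot M^5H^{-1/2}b_h\le CM^7H^{-1/2}.
\]
Taylor's formula gives $\xi_{s+1}=\xi_s-\eta J_sJ_s^*\hS\xi_s$ up to an error of norm at most
\[
H^{-1/2}\sum_hCMb_h\Bigl(\frac{M^4H^{-1/2}b_h}{s+1}\Bigr)^2\le\frac{CM^9H^{-1/2}}{(s+1)^2}.
\]
Combining these estimates, for $s<\tau$ we have
\[
\xi_{s+1}=(I-\eta S)\xi_s+\epsilon_s,\qquad\|\epsilon_s\|\le\frac{CM^{10}H^{-1/2}}{s+1}.
\]
For $0\le k<\tau$, the spectral theorem gives $\|(I+\tau S)(I-\eta S)^k\|\le C\tau/(k+1)$. Summing the recursion, we obtain
\[
\bigl\|(I+\tau S)\bigl(\xi_\tau-(I-\eta S)^\tau\xi_0\bigr)\bigr\|
\le\frac{CM^{10}}{\sqrt H}\sum_{s<\tau}\frac{\tau}{(\tau-s)(s+1)}\le\frac{M^{11}}{\sqrt H}\le n^{-\gamma/4},
\]
because the sum is $O(\log n)$. Since $\|(I+\tau S)(I-\eta S)^\tau\|\le C$, it follows that $\|(I+\tau S)\xi_\tau\|\le CM^2$. Finally, $\tau\hS\preceq I+\tau S$ and these operators commute. Hence $\|\hS\xi_\tau\|\le CM^2/\tau\le M^3/(\tau+1)$, which completes the induction.
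\end{proof}

\subsection{Proofs of the Main Results}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $1\le\tau\le n^D$. Let $\bar r_\tau:=(I-\eta S)^\tau r_0$.

\emph{Upper bounds.} Let $\xi\in L^2(P_n;\R^p)$ and let $x$ be a sample point. The Cauchy--Schwarz inequality in the eigenbasis, \eqref{eq:parseval} and Proposition~\ref{prop:linear} give
\[
|(\hS^{1/2}\xi)(x)|^2\le\|(I+\tau S)\xi\|^2\bigl(d_\tau(x)+n^{-2D-1}\bigr)\lesssim\|(I+\tau S)\xi\|^2\,s_\tau(x).
\]
Apply this to $(I-\eta S)^\tau\xi_0$, to $\eta\tau S(I-\eta S)^\tau\xi_0$ and to $\xi_\tau-(I-\eta S)^\tau\xi_0$. In the first two cases $\|(I+\tau S)\xi\|\le C\|\xi_0\|$. By Proposition~\ref{prop:track},
\begin{equation}\label{eq:three}
|\bar r_\tau(x)|^2\lesssim s_\tau(x),\qquad
|\bar r_{\tau+1}(x)-\bar r_\tau(x)|^2\lesssim\frac{s_\tau(x)}{\tau^2},\qquad
|r_\tau(x)-\bar r_\tau(x)|^2\lesssim\frac{s_\tau(x)}{n^{\gamma/2}} .
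\end{equation}
This proves the upper bounds in \eqref{eq:inl} and \eqref{eq:outl}.

\emph{Variance of the residual.} Let $Z$ be either $\In$ or a single point $\{z_j\}$. Write $\operatorname{av}_Z$ for the average over $Z$, write $\|f\|_Z^2=\operatorname{av}_Z|f|^2$, and let $s_\tau$ be the common value of $s_\tau(x)$ on $Z$. Define
\[
g_{\tau,x}:=\sum_i(1-\eta\lambda_i)^\tau e_i(x)e_i,\qquad G_{\tau,x}:=G_{g_{\tau,x}P_n},\qquad V_\tau(w):=\operatorname{av}_ZG_{\tau,x}(w)^2 .
\]
The measure $\nu=g_{\tau,x}P_n$ has $\|\nu\|_\Theta^2=h_\tau(x)$ and $|\nu|\le\sqrt n$. Lemma~\ref{lem:feat}(i), (ii) and Jensen's inequality give, for every $\theta\in(0,1)$,
\[
\sup_QV_\tau\le Cn^\theta(\operatorname{av}_Zh_\tau)^{1-\theta},\qquad\operatorname{av}_Zh_\tau\le Cn^\theta\bigl(\Ex V_\tau(w)\bigr)^{1-\theta}.
\]
By Proposition~\ref{prop:linear}, $\operatorname{av}_Zh_\tau\approx s_\tau\ge n^{-2D}$. Hence $\sup_QV_\tau\approx\Ex V_\tau(w)\approx s_\tau$. Since $H\ge n^\gamma$, Hoeffding's inequality and a union bound over $\tau$ show that the initial rows $w_h$ satisfy
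\[
\overline V_\tau:=\frac1H\sum_hV_\tau(w_h)\gtrsim s_\tau .
\]

\emph{Lower bound at one step.} Condition on the data and the initial encoder. In terms of the initial weights, the $l$-th coordinate of $\bar r_\tau(x)$ is
\[
H^{-1/2}\sum_hA_{lh}G_{\tau,x}(w_h)-\partial_lG_{\tau,x}(0).
\]
The average of its square over $Z$ is a nonnegative quadratic polynomial in the $l$-th row of $A$, with mean at least $\overline V_\tau$. The rows are independent and log-concave, and $p\ge2$. Applying (CW) to the first two rows gives the conditional bound
\begin{equation}\label{eq:smallball}
\mathbb P\bigl(\|\bar r_\tau\|_Z^2\le y\bigr)\le Cy/\overline V_\tau .
\end{equation}

\emph{Lower bound at all steps.} Fix $b\in(0,\gamma/4)$. Define $\tau_0=1$ and $\tau_{k+1}=\lceil(1+n^{-b})\tau_k\rceil$. There are $O(n^b\log n)$ such points up to $n^D$. With probability tending to one, $\overline V_\tau\ge n^{-b/4}s_\tau$ for all $\tau$. On that event, \eqref{eq:smallball} and a union bound show that
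\[
\|\bar r_{\tau_k}\|_Z^2\ge n^{-3b/2}s_{\tau_k}\quad\text{for all }\tau_k\le n^D,
\]
except with probability $O(n^{-b/4}\log n)$.

Every integer $\tau\le n^D$ satisfies $0\le\tau-\tau_k<n^{-b}\tau_k$ for some $k$. Between $\tau_k$ and $\tau$, the rate $s$ changes by a factor of at most $4$. The last two bounds in \eqref{eq:three} therefore give
\[
\|r_\tau-\bar r_{\tau_k}\|_Z\lesssim(n^{-b}+n^{-\gamma/4})\sqrt{s_\tau}.
\]
This is negligible compared with $n^{-3b/4}\sqrt{s_\tau}$. Hence, with probability tending to one, $\|r_\tau\|_Z^2\ge n^{-2b}s_\tau$ for all $\tau\le n^D$. As $b$ is arbitrarily small, the lower bounds in \eqref{eq:inl} and \eqref{eq:outl} follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Since $\rho\ge1/n$, we may enlarge $D$ so that $T_\star\le n^D$. Put $\kappa_j=1-\omega_j$. By Theorem~\ref{thm:main}, the ratio of $\ell_\tau(z_j)$ to either the mean or the maximal inlier loss is $\approx\min\{\tau^{\kappa_j},\rho^{-2}\tau^{-\kappa_j}\}$. In the range of (i), this minimum is at least $n^{a\kappa_j}$ for every $j$, because $T_\star\le\rho^{-2/\kappa_j}$. In the range of (ii), it is at most $n^{-a\kappa_j}$ for any $j$ with $\omega_j=\omega$.
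\end{proof}

\subsection{Dependence of the Exponent on Key Quantities}
\label{app:omega}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
Increasing $\varepsilon_c$ enlarges $E$, and decreasing $R$ enlarges $\Omega$. Either change restricts the class of admissible functions, which proves the monotonicity.

\emph{Upper bounds on $\omega$.} Suppose that $g$ is holomorphic with $|g|\le M$ on $\Omega$, and that $|g|\le s<M$ on $E$. Then $\log(|g|/M)/\log(M/s)$ is admissible, so
\begin{equation}\label{eq:testomega}
\omega(z)\le\frac{\log(M/|g(z)|)}{\log(M/s)} .
\end{equation}
The function $\chi(y)=y/(\pi/2+\sqrt{y^2+\pi^2/4})$ maps $\C\setminus\pm\mathrm i[\pi/2,\infty)$ holomorphically into the unit disc. On $\R$ it increases from $-1$ to $1$. Define
\[
\Gamma(\zeta):=\frac\pi R\bigl(\chi(R\zeta_1),\dots,\chi(R\zeta_p)\bigr).
\]
This map is holomorphic on $\Omega$, and its coordinates are bounded by $\pi/R$. It maps $\R^p$ injectively into $\R^p$, and it tends to the identity locally uniformly as $R\to0$.

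By the Weierstrass theorem there is a polynomial $q$ with $q(\Gamma(z))=1$ and $|q|\le1/4$ on $\Gamma(E)$. Taking $g=q\circ\Gamma$ in \eqref{eq:testomega} gives $\omega(z)<1$.

For $R\to0$, fix instead a polynomial with $q(z)=1$ and $|q|\le1/4$ on $E$. For small $R$, the function $g=q\circ\Gamma$ satisfies $|g(z)|\ge2/3$, and we may take $s=1/3$ and $M=CR^{-\deg q}$. Hence $1-\omega(z)\ge c/\log(1/R)$.

For $\varepsilon_c\to0$, take
\[
g(\zeta)=\prod_{y\in\{\pm\mu_1,\dots,\pm\mu_K\}}\bigl(\Gamma(\zeta)-\Gamma(y)\bigr)\cdot\bigl(\Gamma(z)-\Gamma(y)\bigr).
\]
This function is bounded, is nonzero at $z$, and is $O(\varepsilon_c)$ on $E$. Hence $\omega(z)\le C/\log(1/\varepsilon_c)$.

For (iii), each of the $2K$ balls of $E$ is disjoint from the ray $\R_{\ge0}z$. So for each ball there is $w\in[-1,1]^p$ such that $w\cdot z>0$ and $w\cdot x<0$ on the ball. Let $g$ be the product of the $2K$ functions $(1+\chi(Rw\cdot\zeta))/2$. Then $|g|\le1$ on $\Omega$. As $R\to\infty$, we have $g(z)\to1$ and $\sup_E|g|\to0$. Thus $\omega(z)\to0$.

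\emph{Lower bounds on $\omega$.} Let $y_0=|z-\mu_1|$, and restrict an admissible $u$ to the complex line $y\mapsto\mu_1+y(z-\mu_1)/y_0$. The restriction is subharmonic and nonpositive on the strip $|\operatorname{Im}y|<\pi/(2R\sqrt p)$, and is at most $-1$ on $[-\varepsilon_c,\varepsilon_c]$. Let $\mathcal G$ be the Green potential, in this strip, of the uniform probability measure on that segment. The maximum principle gives $u\le-\mathcal G/\max\mathcal G$. For fixed $R$ we have $\mathcal G(y_0)\ge c$ and $\max\mathcal G\le\log(1/\varepsilon_c)+C$. Therefore $\omega(z)>0$, and $\omega(z)\ge c/\log(1/\varepsilon_c)$ as $\varepsilon_c\to0$.

As $R\to0$, the strip contains $\varepsilon_c\mathcal E_r$ with $r=c/R$, while $y_0$ lies in $\varepsilon_c\mathcal E_{r'}$ for a fixed $r'$. By \eqref{eq:ellipse}, $\omega(z)\ge1-C/\log(1/R)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:elliptic}]
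Let $\Omega_1=\C\setminus\pm\mathrm i[\pi/(2R),\infty)$ and $E_1=[-x_+,-x_-]\cup[x_-,x_+]$. The projection $\zeta\mapsto\zeta_1$ maps $\Omega$ into $\Omega_1$ and $E$ into $E_1$. The inclusion $y\mapsto(y,0,\dots,0)$ maps $\Omega_1$ into $\Omega$ and $E_1$ into $E$. Composing admissible functions with these two maps shows that $\omega(z)$ is the harmonic measure of $E_1$ in $\Omega_1$ at $s$.

This harmonic measure is an even function. After squaring the variable, it becomes the harmonic measure of $[x_-^2,x_+^2]$ in $\C\setminus(-\infty,-\pi^2/(4R^2)]$, evaluated at $s^2$. The integrand of $\mathcal J$ has a holomorphic branch off these two slits and is purely imaginary on them. Hence $\operatorname{Re}\mathcal J$ is single-valued, bounded and harmonic off the slits. It equals $\mathcal J(x_+^2)$ on the bounded slit and $0$ on the unbounded one. The harmonic measure is therefore $\operatorname{Re}\mathcal J/\mathcal J(x_+^2)$.
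\end{proof}

\end{document}
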